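# Exact Fixed-Budget Regret Exponents for Randomized Recommendations: Variance Driven Exploration from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine optimal fixed-budget exponents for pure exploration when samples come from one trajectory and the recommendation may be randomized. First, consider any class of communicating models with finitely many outcomes, a common support, and probabilities bounded below on that support. We give the exact growth rate of the minimax exponential moment of the final loss as a single maximization over priors. The formula holds when the range of the loss is at most an inverse travel time, a restriction that disappears for bandits and trajectory-based tree search. When optimal policies are unique, it also determines the attainable misidentification exponents in that range within a factor two.

Second, around every communicating MDP with bounded rewards and bounded effective horizon, the local minimax exponent for simple regret above $\varepsilon$ is $(1+o(1))\varepsilon^2/(2\mathcal V)$ as $\varepsilon\to0$, whenever $\mathcal V>0$. Here $\mathcal V$ is an explicit influence-weighted variance. One model-based algorithm attains this constant everywhere, with a finite-budget bound for inverse-polynomially small $\varepsilon$. In contrast, VarDE–Q-learning has exponent at most $2^{2-S}$ on an $S$-state MDP, for every fixed temperature and variance floor.

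## 1 Introduction

In fixed-budget pure exploration, an agent collects $T$ observations and then recommends an arm, a plan or a policy. Many algorithms make large errors exponentially unlikely in $T$. What separates them is the exponent.

Luong et al. (2026) propose Variance Driven Exploration (VarDE) for best-arm identification (BAI), Monte Carlo tree search (MCTS) and best-policy identification (BPI). It smooths the decision by LogSumExp and reads influence weights $w_i$ from the gradient. It then samples to reduce the variance of the smoothed value, whose best first-order constant is $C_\star=(\sum_i|w_i|\sigma_i)^2$. Their analysis does not relate this constant to the best possible error exponent. For BPI they prove consistency and leave a fixed-budget bound open.

A corridor shows the difficulty. In each state one action advances, the other returns to the start, and only the last state has an uncertain reward. After some unlucky rewards there, the two actions look equally good in all earlier states. A local rule splits its visits evenly and reaches the end exponentially rarely. The agent must therefore travel to informative samples, and must keep doing so on the rare runs that determine the exponent. We ask: *what is the best exponent along one trajectory, and which variance determines it?*

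**Contributions.**

- **An exact formula.** For finite-outcome classes satisfying Assumption 3.1, Theorem 3.4 gives the minimax exponential moment of any loss whose range is at most an inverse travel time. A rule using LogSumExp weights over *models* attains it. Corollary 3.5 treats misidentification, within a factor two.
- **The sharp variance constant.** For bounded rewards and communicating dynamics, Theorems 4.2 and 4.3 identify the local minimax exponent at small regret. The constant is $C_\star$ with two changes. Each $|w_i|$ becomes the standard deviation of an influence weight across competing optimal policies, and each sample carries a travel price.
- **Consequences for discounted BPI.** The worst-case constant has order $SAD/(1-\gamma)^2$, where $D$ is the diameter, provided $D$ and $1/(1-\gamma)$ are at least logarithmic in $S$ (Proposition 4.5). VarDE–Q-learning admits no exponential bound with an inverse-polynomial exponent (Theorem 4.6).

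## 2 Related Work

**Best-arm identification.** Adapting to an unknown instance has an unavoidable fixed-budget cost (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). Komiyama et al. (2022) describe minimax misidentification exponents through batched games with a growing number of batches. Komiyama et al. (2025) obtain constant-factor optimality in bandits. Balagopalan et al. (2026) convert fixed-confidence algorithms at logarithmic cost. Neyman-type allocations have local optimality properties (Adusumilli, 2022; Kato, 2024), and Kitagawa et al. (2022) show the value of randomized decisions under nonlinear regret criteria. In our analysis, randomization makes the problem convex and gives an exact formula, including under navigation constraints.

**Monte Carlo tree search.** Softmax searches have exponential convergence guarantees (Xiao et al., 2019; Luong et al., 2026). Li et al. (2026) give fixed-budget upper and lower bounds for max–min trees. These results do not identify an optimal constant.

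**Best-policy identification.** Al Marjani et al. (2021) study navigation at fixed confidence, and we use their stationary-flow constraint. Russo and Proutiere (2023) develop a model-free approximation. Designs for differences between decisions appear in Fiez et al. (2019) and Narang et al. (2024). Tarbouriech et al. (2021) separate sample collection from estimation, as our second algorithm does. Peng (2026) gives fixed-budget Q-learning bounds under a given behavior policy.

**Techniques.** Our formula uses the multi-hypothesis version of the coefficient of Chernoff (1952), propagated by the recursion of Howard and Matheson (1972). Achievability uses Hedge (Freund and Schapire, 1997), in the spirit of Blackwell (1956) and Degenne et al. (2019). With one state, the formula resembles the decision-estimation coefficient (Foster et al., 2021) and the information ratio (Lattimore and György, 2021). Those quantities give upper and lower bounds on regret, whereas here we obtain an equality of exponents.

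## 3 Variance Driven Exploration over Models

### 3.1 Preliminaries and evaluation

There are $S$ states, $A\ge2$ actions and $n=SA$ components $i=(s,a)$. A model $M$ assigns each component a law $\nu_i^M$ on outcomes. An outcome $o$ includes the next state $s'(o)$. The agent starts at $s_0$ and follows one trajectory for $T$ steps.

It then recommends a distribution $\hat p_T$ on a finite set $\Pi$ of decisions. A loss $\phi_M:\Pi\to\mathbb R$ extends to distributions by averaging. Our main example is a multiple of the simple regret
$$\mathcal R_T=V^*(s_0)-\mathbb E_{\pi\sim\hat p_T}V^\pi(s_0),$$
with $\Pi$ the deterministic stationary policies. Algorithms may know $T$ and use private randomness. In this section they also know the class $\mathcal M$ of possible models.

**Roadmap.** We assign influence weights to models, measure how fast a trajectory can separate the weighted models, and combine the two into a sampling rule. Proofs are in Appendix A.

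**Assumption 3.1 (Model class).** The outcome set is finite. For each $i$, the laws $\nu_i^M$, $M\in\mathcal M$, have a common support, on which all probabilities are at least $e^{-B}$, with $B>0$. The models are communicating.

Let $\ell$ be a *travel time*: for any two states, some strategy reaches the second from the first within $\ell$ steps, with probability at least $1-e^{-2}$ under every model. Uniform random actions show that a finite $\ell$ exists. If all diameters are at most $D$, one can take $\ell=O(D^4S^2A\log(DSA))$ (Appendix B.1). With one state, set $\ell=0$ and $1/\ell=\infty$.

### 3.2 Influence Weights

For a finite class, give each model a score $z_M$, equal to its log-likelihood plus the loss that our provisional decisions have accumulated under it. A high score marks a model that is both plausible and badly served. Set
$$Y(z)=\tau\log\sum_Me^{z_M/\tau},\qquad q=\nabla Y(z).$$

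**Lemma 3.2 (Linearization).** If $\max_Mx_M-\min_Mx_M\le R$, then $Y(z+x)\le Y(z)+\langle q,x\rangle+R^2/(8\tau)$.

### 3.3 Dispersion Analysis

For a finitely supported distribution $q$ on $\mathcal M$, let $Z_0=1$ and
$$Z_{L+1}(q,s)=\min_a\sum_o\Big(\prod_M\nu^M_{s,a}(o)^{q_M}\Big)Z_L(q,s'(o)).\tag{1}$$
Define the *dispersion rate*
$$G(q)=\lim_{L\to\infty}-\frac1L\log\min_sZ_L(q,s).$$
For nearby laws $\nu^M=(1+h^M)\nu$, the coefficients in (1) sum to $1-\frac12\mathbb E_\nu\operatorname{Var}_q(h^M)+O(\|h\|_\infty^3)$. Thus (1) steers toward components whose laws vary most across the weighted models.

**Lemma 3.3 (Dispersion from any state).** The limit defining $G(q)$ exists, and for all $L$ and $s$,
$$Z_L(q,s)\le5\exp\big(-L\min\{G(q),1/\ell\}\big).$$

### 3.4 Optimal Sampling Rule

Let $F=\sup_{M,\pi}\phi_M(\pi)-\inf_{M,\pi}\phi_M(\pi)<\infty$.

**Algorithm 1** (for $2\le|\mathcal M|<\infty$). Put $L=\lceil T^{1/3}\rceil$. Split the budget into $m=\lceil T/L\rceil$ blocks of lengths $L_k\le L$. Start with $z=0$ and use $\tau=L(B+F)\sqrt{m/(8\log|\mathcal M|)}$. In block $k$:

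1. Compute $q_k=\nabla Y(z)$, and choose $\pi_k$ minimizing $\sum_Mq_{k,M}\phi_M(\pi)$.
2. Follow the $L_k$-step strategy that attains the minima in (1) for $q_k$.
3. Add $L_k\phi_M(\pi_k)$ and the block's log-likelihood under $M$ to each $z_M$.

Recommend the distribution that selects $\pi_k$ with probability $L_k/T$.

**Theorem 3.4 (Exact exponent).** Under Assumption 3.1, if $F\le1/\ell$, then
$$\lim_{T\to\infty}\frac1T\log\inf_{\rm alg}\sup_{M\in\mathcal M}\mathbb E_Me^{T\phi_M(\hat p_T)}=\Lambda,$$
where
$$\Lambda=\sup_q\Big\{\min_{\pi\in\Pi}\sum_Mq_M\phi_M(\pi)-G(q)\Big\}$$
and $q$ ranges over finitely supported distributions. For finite $\mathcal M$, Algorithm 1 satisfies, for all $T$ and $M$,
$$\log\mathbb E_Me^{T\phi_M(\hat p_T)}\le T\Lambda+\big(4+2(B+F)\sqrt{\log|\mathcal M|}\big)T^{2/3}.\tag{2}$$

When the loss is $\beta$ times the simple regret, Markov's inequality gives $\Pr(\mathcal R_T\ge x)\le e^{-T(\beta x-\Lambda)+o(T)}$ for all $x$. The loss may also have model-dependent slopes and offsets. The theorem therefore describes tradeoffs between instances as well as the worst case.

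**Corollary 3.5 (Misidentification).** Under Assumption 3.1, suppose each model has a unique correct decision $\pi_M$. Let $(E_M)$ be a bounded family with $0\le E_M\le1/\ell$. Consider the condition
$$G(q)\ge\min_\pi\sum_{M:\,\pi_M\ne\pi}q_ME_M\qquad\text{for all }q.\tag{3}$$
If some algorithm has error probability at most $e^{-TE_M+o(T)}$ under each $M$, then (3) holds. Conversely, if (3) holds, some algorithm has error probability at most $e^{-TE_M/2+o(T)}$ under every $M$.

BAI has one state. MCTS can also be written with one state when the budget counts simulations: an action is a policy and its outcome is a trajectory. In both cases the restrictions involving $1/\ell$ are vacuous.

## 4 Applications in Highly Stochastic Environments

We now compute the optimal exponent when the tolerated regret is small compared with the noise. This section needs neither Assumption 3.1 nor a known model class. Proofs are in Appendices B and C.

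### 4.1 Problem Setting

An outcome is a pair $(r,s')$ with $r\in[0,1]$ and an arbitrary joint law $\nu_i$. Write $P_i$ for the law of $s'$. Each component has a known discount $\gamma_i\in[0,1]$.

**Assumption 4.1 (Horizon and diameter).** Along every feasible path $i_0,i_1,\dots$, we have $\sum_{t\ge0}\prod_{k<t}\gamma_{i_k}\le H$. Every state can be reached from every other in expected time at most $D$, where $D\ge1$.

Discounted BPI has $\gamma_i=\gamma$ and $H=1/(1-\gamma)$. BAI has one state and $\gamma_i=0$. A search tree has terminal components that return to the root with discount zero.

The influence of the mean reward at $i$ on $V^\pi(s_0)$ is the occupancy
$$d_i^\pi=\mathbb E^\pi\sum_{t\ge0}\Big(\prod_{k<t}\gamma_{i_k}\Big)\mathbf 1\{i_t=i\}.$$
For $i=(s,a)$, put
$$\Delta_i=V^*(s)-Q^*(s,a),\qquad\sigma_i^2=\operatorname{Var}_{\nu_i}\big(r+\gamma_iV^*(s')\big).$$
Let $\Pi_\kappa$ contain the deterministic policies that use only components with $\Delta_i\le\kappa$. Let $\Omega$ be the set of probability vectors $\omega$ with $\operatorname{div}_P\omega=0$, where
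$$(\operatorname{div}_P\omega)(s)=\sum_a\omega_{s,a}-\sum_i\omega_iP_i(s).$$
The *decision variance* is
$$\mathcal V_\kappa(M)=\inf_{\omega\in\Omega,\ \omega>0}\ \max_p\ \sum_i\operatorname{Var}_{\pi\sim p}(d_i^\pi)\,\frac{\sigma_i^2}{\omega_i},\tag{4}$$
where $p$ ranges over distributions on $\Pi_\kappa$. A component that affects all competing policies equally contributes nothing.

### 4.2 VarDE–Flow Algorithm

The inputs are $T$ and a tolerance $\varepsilon$. Put $u=\varepsilon^{1/10}$.

The subroutine **Track**$(w)$ aims for visit frequencies $w$. It uses blocks of $\lceil u^{-9}\rceil$ steps. Let $f_k$ be the frequency vector of block $k$, and let $X_k=\sum_{j\le k}(w-f_j)$. In block $k$ it runs a fresh copy of UCRL2 (Jaksch et al., 2010) on the artificial reward $g_k=\operatorname{softmax}(u^3X_{k-1})$. The confidence parameter is the inverse block length.

**Algorithm 2 (VarDE–Flow).**

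1. **Estimate.** Run Track$(u\mathbf 1)$ for $\lceil uT\rceil$ steps. Build an empirical model from the first $\lceil u^2T/2\rceil$ outcomes of each component, and mark its quantities with hats. Put $\hat\Pi=\hat\Pi_{u^5}$ and $\tilde\sigma_i^2=\hat\sigma_i^2+u^5$.
2. **Design.** For distributions $p$ on $\hat\Pi$, let $\hat v(p,\omega)=\sum_i\operatorname{Var}_p(\hat d_i^\pi)\tilde\sigma_i^2/\omega_i$. Minimize $\max_p\hat v(p,\omega)$ over probability vectors with $\omega_i\ge u^2$ and $\|\operatorname{div}_{\hat P}\omega\|_1\le u^8$. Let $\hat\omega$ be a minimizer and $\hat{\mathcal V}$ the minimum plus $u/2$.
3. **Sample.** Run Track$(\hat\omega)$ for the remaining steps. Let $\delta_i$ be the mean of $r+\gamma_i\hat V^*(s')-\hat V^*(s)$ over the first $\lceil(1-5u)T\hat\omega_i\rceil$ new outcomes of $i$.
4. **Recommend.** With temperature $\tau=\varepsilon/(2\hat{\mathcal V})$, return
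$$\hat p_T\in\arg\max_p\big\{\langle\mathbb E_p\hat d^\pi,\delta\rangle+\tau\,\hat v(p,\hat\omega)\big\}.\tag{5}$$

If a step cannot be completed, return any policy. The same variance determines the allocation in step 2 and smooths the decision in step 4.

### 4.3 Theoretical Guarantees

**Theorem 4.2 (Finite budget).** Under Assumption 4.1, let $0<\varepsilon\le(100nDH)^{-10}$. For every $T$, VarDE–Flow satisfies
$$\Pr(\mathcal R_T>\varepsilon)\le\Big(\frac4u\Big)^n\exp\Big(-\frac{(1-11u)\,\varepsilon^2T}{2\,(\mathcal V_{2\sqrt\varepsilon}(M)+u)}\Big).$$
If it instead returns one policy maximizing $\langle\hat d^\pi,\delta\rangle$ over $\hat\Pi$, the bound holds with the exponent divided by four.

Let $\mathcal N_\varepsilon(M)$ contain the models with $|d\nu_i'/d\nu_i-1|\le\sqrt\varepsilon$ for all $i$. Define
$$e_T(\varepsilon)=\inf_{\rm alg}\sup_{M'\in\mathcal N_\varepsilon(M)}\Pr\nolimits_{M'}(\mathcal R_T>\varepsilon).$$
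The competing algorithms may know $M$.

**Theorem 4.3 (Sharp constant).** Under Assumption 4.1, with $1/0=\infty$,
$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{-\log e_T(\varepsilon)}{\varepsilon^2T}=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{-\log e_T(\varepsilon)}{\varepsilon^2T}=\frac1{2\mathcal V_0(M)}.$$
VarDE–Flow attains this limit without knowing $M$.

A positive $\mathcal V_0(M)$ requires tied optimal policies. The neighborhood then contains the hard instances, whose gaps are small relative to their noise.

**Proposition 4.4 (Neyman form).** Call $c\ge0$ a price vector if $c_{s,a}=1+P_{s,a}h-h(s)$ for some function $h$ on states. Under Assumption 4.1,
$$\mathcal V_\kappa(M)=\sup_{p,\,c}\Big(\sum_i\sigma_i\sqrt{c_i\operatorname{Var}_p(d_i^\pi)}\Big)^2.$$

### 4.4 Best-Arm Identification and Monte Carlo Tree Search

In BAI all prices equal one. Hence $\sqrt{\mathcal V_0}=\max_p\sum_a\sigma_a\sqrt{p_a(1-p_a)}$, with $p$ supported on the optimal arms.

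In a stochastic tree, $d_i^\pi$ is either zero or a constant $m_i$, the discounted product of the chance probabilities above $i$. Writing $x=\mathbb E_pd^\pi$, we get $\operatorname{Var}_p(d_i^\pi)=x_i(m_i-x_i)$. Thus (4) is a convex–concave program and (5) is a concave quadratic maximization, both of size linear in the tree.

### 4.5 Best Policy Identification

Here $\gamma_i=\gamma$ and $H=1/(1-\gamma)$.

**Proposition 4.5 (Worst case).** If the diameter is at most $D$ and $\kappa\le1/2$, then $\mathcal V_\kappa\le8SADH^2$. Conversely, let $m\ge1$, $S=2+(A^m-1)/(A-1)$, $D\ge8m$ and $H\ge2m$. Then some MDP of diameter at most $D$ has $\mathcal V_0\ge SADH^2/2048$.

VarDE–Q-learning selects the action maximizing $w^2\max\{\hat\sigma^2,\bar\sigma^2\}/(N(N+1))$. Here $w$ is the softmax of its current Q-values at temperature $\tau$, $\hat\sigma^2$ is the empirical variance of its targets, and $N$ is the visit count. It recommends its greedy policy.

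**Theorem 4.6 (The local rule).** For every $S\ge2$, there is a two-action MDP with diameter at most $S-1$ and $H=2(S-1)$ with the following property. For every fixed $\tau>0$, floor $\bar\sigma^2>0$ and deterministic tie-breaking rule, VarDE–Q-learning satisfies
$$\limsup_{T\to\infty}-\frac1T\log\Pr(\mathcal R_T\ge H/8)\le2^{2-S}.$$

On the same MDP, Theorem 4.2 and Proposition 4.5 give an exponent that is inverse-polynomial in $S$.

## 5 Discussion and Future Work

An influence-weighted variance determines the optimal local exponent at small regret. It is the variance of comparisons between competing policies, minimized over the visit frequencies that a trajectory can realize.

**Limitations.** The exact results concern randomized recommendations. For deterministic ones we lose a factor two in Corollary 3.5 and four in Theorem 4.2. Theorem 3.4 does not cover losses whose range exceeds $1/\ell$. Both algorithms use models and may need exponential computation. The accuracy threshold and prefactor in Theorem 4.2 are not practical, and we report no experiments.

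**Future work.** It would be useful to attain (4) with a model-free method, to treat exponents beyond the travel rate, and to allow an opponent in the tree.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

We have $Y(z+x)-Y(z)=\tau\log\sum_Mq_Me^{x_M/\tau}$. Hoeffding's lemma gives the claim. ∎

### A.2 Proof of Lemma 3.3

Fix $q$ and omit it from $Z$. For a strategy, define the *$q$-mass* of an outcome sequence $h$ as $\prod_MP_M(h)^{q_M}$. For a randomized strategy, also average over its seed. By Hölder's inequality, the $q$-mass of an event $E$ is at most $\prod_MP_M(E)^{q_M}$.

By backward induction, $Z_L(s)$ is the least total $q$-mass of an $L$-step strategy started at $s$. The coefficients in (1) sum to at most one, so $Z_L(s)$ is nonincreasing in $L$.

Put $\underline Z_L=\min_sZ_L(s)\ge e^{-BL}$. The recursion is monotone and homogeneous, so $\underline Z_{L+L'}\ge\underline Z_L\underline Z_{L'}$. By Fekete's lemma, $G(q)$ exists and $\underline Z_L\le e^{-LG(q)}$. This settles the one-state case.

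Otherwise, let $\theta=\min\{G(q),1/\ell\}$ and $\overline Z_L=\max_sZ_L(s)$. For $L<\ell$, we have $\overline Z_L\le1\le5e^{-\theta L}$.

For $L\ge\ell$, try for $\ell$ steps to reach a state minimizing $Z_{L-\ell}$. Continue optimally upon arrival, or after the attempt fails. Successful attempts have total $q$-mass at most one and leave at least $L-\ell$ steps. Failed attempts have $q$-mass at most $e^{-2}$. By induction,
$$\overline Z_L\le\underline Z_{L-\ell}+e^{-2}\overline Z_{L-\ell}\le(e+5/e)\,e^{-\theta L}\le5e^{-\theta L}.\qquad∎$$

### A.3 Proof of Theorem 3.4

Write $r(q)=\min_\pi\sum_Mq_M\phi_M(\pi)$.

**Step 1 (Lower bound).** Every recommendation satisfies $\sum_Mq_M\phi_M(\hat p_T)\ge r(q)$. For any algorithm, Hölder's inequality over the seed and the outcomes gives
$$\sup_M\mathbb E_Me^{T\phi_M}\ge\prod_M\big(\mathbb E_Me^{T\phi_M}\big)^{q_M}\ge e^{Tr(q)}Z_T(q,s_0)\ge e^{T(r(q)-G(q))-o(T)}.$$
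The last term does not depend on the algorithm. Take logarithms, let $T\to\infty$, and maximize over $q$.

**Step 2 (One block).** A point mass has $G=0$, so $\Lambda\ge\inf\phi$. Since $F\le1/\ell$, we have $r(q)-1/\ell\le\inf\phi\le\Lambda$. Also $r(q)-G(q)\le\Lambda$. Lemma 3.3 therefore gives, for all $q$, $s$ and $L'$,
$$e^{L'r(q)}Z_{L'}(q,s)\le5e^{L'\Lambda}.\tag{6}$$

**Step 3 (Finite classes).** Let $x_k$ be the increment of $z$ in block $k$. Its range over models is at most $L(B+F)$. Apply Lemma 3.2 to each block and use $z_M\le Y(z)$. On every feasible outcome sequence, for every $M$,
$$\sum_kx_{k,M}\le\sum_k\langle q_k,x_k\rangle+\Gamma,\qquad\Gamma=L(B+F)\sqrt{\tfrac m2\log|\mathcal M|}.$$
The left side equals $T\phi_M(\hat p_T)+\log P_M(h)$. Hence
$$\mathbb E_Me^{T\phi_M(\hat p_T)}\le e^\Gamma\sum_h\prod_ke^{\langle q_k,x_k\rangle}.$$

Fix the outcomes before block $k$. Summing $e^{\langle q_k,x_k\rangle}$ over that block's outcomes gives $e^{L_kr(q_k)}Z_{L_k}(q_k,s)$, where $s$ is its starting state. Sum from the last block to the first and use (6). The result is at most $e^\Gamma5^me^{T\Lambda}$. Since $L\le2T^{1/3}$ and $m\le2T^{2/3}$, this proves (2). A class with one model needs no sampling.

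**Step 4 (Arbitrary classes).** The vectors of supported log-probabilities and losses lie in a bounded finite-dimensional set. For $\zeta>0$, choose a finite subclass containing, for each $M$, a representative $M'$ within $\zeta$ in every coordinate. Then
$$\mathbb E_Me^{T\phi_M}\le e^{2\zeta T}\,\mathbb E_{M'}e^{T\phi_{M'}}.$$
The subclass has value at most $\Lambda$. Apply Step 3, let $T\to\infty$, and then let $\zeta\to0$. ∎

### A.4 Proof of Corollary 3.5

Take $\phi_M(\pi)=E_M\mathbf 1\{\pi\ne\pi_M\}$, so that (3) says $\Lambda\le0$. Error probability $e^{-TE_M+o(T)}$ implies $\mathbb E_Me^{T\phi_M}\le e^{o(T)}$. Step 1 above, applied to the finite support of $q$, then gives (3).

Conversely, if $\Lambda\le0$, Theorem 3.4 provides an algorithm with $\mathbb E_Me^{T\phi_M}\le e^{o(T)}$ for all $M$. Return the most probable decision under $\hat p_T$. If it is wrong, then $\hat p_T(\pi_M)\le1/2$, so $\phi_M(\hat p_T)\ge E_M/2$. Apply Markov's inequality. ∎

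## B Proofs for Section 4.3

### B.1 Auxiliary facts

**(F1) Telescoping.** For a function $W$ on states, put $a_i^W=\mathbb E_{\nu_i}[r+\gamma_iW(s')]-W(s)$. Then $V^\pi(s_0)=W(s_0)+\langle d^\pi,a^W\rangle$.

**(F2) Perturbation.** Suppose two models satisfy the horizon bound. Suppose also that their mean rewards, and their transition rows in $\ell_1$, differ by at most $\eta$. Then $\|d^\pi-d'^\pi\|_1\le H^2\eta$, and their $V^*$ and $Q^*$ differ by at most $2H^2\eta$.

Indeed, let $K,K'$ be the discounted component-to-component kernels of $\pi$. Then $d'-d=d'(K'-K)(I-K)^{-1}$, and the rows of the inverse sum to at most $H$. This holds from any initial component, so the value bounds follow by maximizing over $\pi$.

**(F3) Positive flow.** Consider a random cycle of finite mean length that ends where it starts. Its normalized expected visit counts lie in $\Omega$. Play $i$, return to its state by a fastest route, and average the resulting flows over $i$. This gives $\omega^0\in\Omega$ with $\omega^0_i\ge1/(2nD)$.

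**(F4) Gain and bias.** For $g\in[0,1]^n$, let $\rho(g)$ be the optimal average reward. There is an $h$ of span at most $D$ with $g_i+P_ih\le\rho(g)+h(s)$ for all $i=(s,a)$ (Bartlett and Tewari, 2009). Hence every probability vector $\omega$ satisfies
$$\langle g,\omega\rangle\le\rho(g)+\tfrac D2\|\operatorname{div}_P\omega\|_1.$$

**(F5) UCRL2** (Jaksch et al., 2010, Theorem 2). From any state, with probability at least $1-\alpha$, its reward in $L>1$ steps is at least $L\rho(g)-34DS\sqrt{AL\log(L/\alpha)}$. With one state we simply play a maximizer of $g$.

Taking $g$ to be the indicator of a target state gives $\rho(g)\ge1/(2D)$. Then (F5) yields the bound on $\ell$ stated in Section 3.1.

### B.2 Tracking

In this subsection and the next, $u\le1/(100nDH)$ and $L=\lceil u^{-9}\rceil$.

**Lemma B.1.** Suppose $w\in[0,1]^n$ satisfies $\langle g,w\rangle\le\rho(g)+u^3/2$ for all $g\in[0,1]^n$. After $m$ blocks of Track$(w)$, every component has at least $mL(w_i-3u^3)$ visits, except with probability $ne^{-u^6m}$.

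*Proof.* By (F5), the expected regret per step in a block is at most $50Dn\sqrt{\log L/L}$. Since $\log L/L\le u^8$, this is at most $u^3/2$. With $\lambda=u^3$, it follows that $\mathbb E[\langle g_k,w-f_k\rangle\mid\text{past}]\le\lambda$.

Let $\Psi_k=\sum_ie^{\lambda X_{k,i}}$, so that $\Psi_k=\Psi_{k-1}\sum_ig_{k,i}e^{\lambda(w_i-f_{k,i})}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\Psi_m\le ne^{2\lambda^2m}$. Thus $\Pr(\max_iX_{m,i}\ge3\lambda m)\le ne^{-\lambda^2m}$. ∎

### B.3 Proof of Theorem 4.2

The claimed exponent is at most $u^{19}T/2$, so the bound is trivial for $T<u^{-18}$. Assume $T\ge u^{-18}$. For each of the two sampling stages and each component, generate an independent i.i.d. list of outcomes, read in order upon visits.

**Step 1 (The empirical model).** Each stage contains at least $u^{10}T/4$ blocks. Since $u\mathbf 1\le\omega^0$, Lemma B.1 applies to the first stage. Except with probability $ne^{-u^{17}T}$, each count is at least $(uT-L)(u-3u^3)\ge u^2T/2$.

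Put $\eta=u^8$ and $y=r+\gamma_iV^*(s')\in[0,H]$. For each component, require that $\|\hat P_i-P_i\|_1\le\eta$, and that the empirical means of $r$, $y/H$ and $y^2/H^2$ be within $\eta$ of their expectations. By Hoeffding's inequality, this fails with probability at most $n(2^S+6)e^{-u^{18}T/4}$. Condition on a first stage in which all these events hold.

Feasible paths of the empirical model are feasible in the true one, so (F2) applies. It gives $|\hat\Delta_i-\Delta_i|\le4H^2\eta\le u^5$. Therefore
$$\Pi_0\subseteq\hat\Pi\subseteq\Pi_{2\sqrt\varepsilon}.$$
Writing $a=a^{\hat V^*}$, we also have $|a_i|\le3u^5$ on every component used by $\hat\Pi$.

The empirical variance of $y$ is within $3H^2\eta$ of $\sigma_i^2$. Replacing $V^*$ by $\hat V^*$ changes either variance by at most $2H^3\eta$. Since $7H^3\eta\le u^5$,
$$\tilde\sigma_i^2\ge\operatorname{Var}_{\nu_i}\big(r+\gamma_i\hat V^*(s')\big),\qquad|\tilde\sigma_i^2-\sigma_i^2|\le2u^5.\tag{7}$$

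**Step 2 (The design).** For any positive $\omega\in\Omega$, the vector $(1-u)\omega+u\omega^0$ is feasible in the design problem. For any $p$ on $\hat\Pi$, (F2) and (7) give
$$\sum_i\big|\operatorname{Var}_p(\hat d_i^\pi)\tilde\sigma_i^2-\operatorname{Var}_p(d_i^\pi)\sigma_i^2\big|\le2H^2u^5+4H^5\eta\le u^3/2.$$
Feasible coordinates are at least $u^2$, so this changes the objective by at most $u/2$. With $\mathcal V=\mathcal V_{2\sqrt\varepsilon}(M)$, we obtain
$$u/2\le\hat{\mathcal V}\le(\mathcal V+u)/(1-u).\tag{8}$$

Also $\|\operatorname{div}_P\hat\omega\|_1\le2\eta$. By (F4), Lemma B.1 applies to $\hat\omega$. Except with probability $ne^{-u^{17}T}$, the second-stage counts are at least
$$(1-2u)T(\hat\omega_i-3u^3)\ge T'\hat\omega_i,\qquad T'=(1-5u)T.$$

**Step 3 (The recommendation).** Define the dual norms
$$\|x\|^2=\sum_ix_i^2\tilde\sigma_i^2/\hat\omega_i,\qquad\|\xi\|_*^2=\sum_i\xi_i^2\hat\omega_i/\tilde\sigma_i^2.$$
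Fix $\pi^*\in\Pi_0$, and put $x=\hat d^{\pi^*}-\mathbb E_{\hat p_T}\hat d^\pi$ and $\xi=\delta-a$. The directional derivative of (5) from $\hat p_T$ toward the point mass at $\pi^*$ is nonpositive. This says
$$\langle x,\delta\rangle+\tau\|x\|^2\le\tau\,\hat v(\hat p_T,\hat\omega)\le\varepsilon/2.$$
By (F1), (F2) and Step 1,
$$\mathcal R_T\le\langle x,a\rangle+6H^2\eta u^5\le\langle x,a\rangle+u\varepsilon.$$
Combining the two bounds,
$$\mathcal R_T\le u\varepsilon+\frac\varepsilon2-\tau\|x\|^2+\|x\|\|\xi\|_*\le u\varepsilon+\frac\varepsilon2+\frac{\hat{\mathcal V}\|\xi\|_*^2}{2\varepsilon}.$$
By (8), $\mathcal R_T>\varepsilon$ therefore requires $\|\xi\|_*>t$, where
$$t^2=\frac{(1-2u)(1-u)\varepsilon^2}{\mathcal V+u}\le u^{19}.$$

**Step 4 (Concentration).** Define $\xi$ from the prescribed initial segments of the second-stage lists, whether or not they are fully read. For a Euclidean unit vector $e$, consider $\sum_ie_i\sqrt{\hat\omega_i}\,\xi_i/\tilde\sigma_i$. It is a sum of independent centered variables. By (7), its variance is at most $1/T'$. Each summand is at most $Hu^{-7/2}/T'$ in absolute value.

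Since $tHu^{-7/2}\le u$, Bernstein's inequality bounds the probability that the sum exceeds $(1-u)t$ by
$$\exp\Big(-\frac{T'(1-u)^2t^2}{2(1+u)}\Big)\le\exp\Big(-\frac{(1-11u)\varepsilon^2T}{2(\mathcal V+u)}\Big).$$
The unit sphere has a $u$-net of size at most $(3/u)^n$. If $\|\xi\|_*>t$, the sum exceeds $(1-u)t$ at some point of this net.

The remaining failure probabilities total at most $n(2^S+8)e^{-u^{19}T}$. Finally, $(3/u)^n+n(2^S+8)\le(4/u)^n$, which proves the first claim.

For the deterministic recommendation $\hat\pi$, the vector $x=\hat d^{\pi^*}-\hat d^{\hat\pi}$ satisfies $\langle x,\delta\rangle\le0$. The uniform distribution on these two policies shows that $\|x\|^2\le4\hat{\mathcal V}$. Thus $\mathcal R_T>\varepsilon$ requires $\|\xi\|_*>t/2$, and Step 4 applies with $t/2$. ∎

### B.4 Proof of Theorem 4.3

Write $\mathcal V=\mathcal V_0(M)$.

**Step 1 (Achievability).** Take $M'\in\mathcal N_\varepsilon(M)$ with $\varepsilon$ small. It has the same feasible paths as $M$. It has diameter at most $2D$, because the optimal hitting-time functions of $M$ retain drift at most $-1+D\sqrt\varepsilon\le-1/2$.

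As $\varepsilon\to0$, its occupancies, gaps and variances converge uniformly to those of $M$. In particular, eventually $\Pi_{2\sqrt\varepsilon}(M')\subseteq\Pi_0(M)$.

A positive $\omega\in\Omega(M)$ is the stationary flow of the irreducible policy $\pi(a\mid s)\propto\omega_{s,a}$. That policy's stationary flow in $M'$ converges uniformly to $\omega$. Hence
$$\limsup_{\varepsilon\to0}\sup_{M'\in\mathcal N_\varepsilon(M)}\mathcal V_{2\sqrt\varepsilon}(M')\le\mathcal V.$$
Theorem 4.2 gives the lower bound on the exponent. This also settles the case $\mathcal V=0$.

**Step 2 (An alternative for each behavior).** Assume $\mathcal V>0$ and fix $\zeta>0$. Implicit constants below depend only on $M$ and $\zeta$.

Take $\omega\in\Omega$ and $x\in[0,H]^n$, and put $\tilde\omega=\omega+\zeta\omega^0$. The vector $\tilde\omega/(1+\zeta)$ is a positive flow, and $\operatorname{Var}_p(d_i^\pi)\le\mathbb E_p(d_i^\pi-x_i)^2$. So some $\pi\in\Pi_0$ satisfies
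$$R^2:=\sum_i(d_i^\pi-x_i)^2\sigma_i^2/\tilde\omega_i\ge\mathcal V/(1+\zeta).$$
Define $M'$ by
$$\frac{d\nu_i'}{d\nu_i}=1+t_i\big(r+\gamma_iV^*(s')-Q_i^*\big),\qquad t_i=\frac{(1+\zeta)\varepsilon\,(d_i^\pi-x_i)}{\tilde\omega_iR^2}.$$
Since $t_i=O(\varepsilon)$, this model belongs to $\mathcal N_\varepsilon(M)$ for small $\varepsilon$.

Apply (F1) in $M'$ with $W=V^*_M$. Then $a_i^W=-\Delta_i+b_i$, where $b_i=t_i\sigma_i^2$. The policy $\pi$ uses only zero gaps, and all gaps are nonnegative. By (F2), any recommendation with $\|\mathbb E_{\hat p_T}d-x\|_1\le\varepsilon$ has regret in $M'$ at least
$$\langle d'^\pi-\mathbb E_{\hat p_T}d',b\rangle=\langle d^\pi-x,b\rangle+O(\varepsilon^2)=(1+\zeta)\varepsilon+O(\varepsilon^2)>\varepsilon.\tag{9}$$
A Taylor expansion gives $\mathrm{KL}(\nu_i\|\nu_i')=t_i^2\sigma_i^2/2+O(\varepsilon^3)$. Therefore
$$\sum_i\omega_i\mathrm{KL}(\nu_i\|\nu_i')\le\frac{(1+\zeta)^3\varepsilon^2}{2\mathcal V}+O(\varepsilon^3).\tag{10}$$

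**Step 3 (Change of measure).** Run any algorithm in $M$, and let $N$ be its count vector. Each coordinate of $\operatorname{div}_PN$ is a bounded-increment martingale plus a term of size at most one. By compactness, the distance from $N/T$ to $\Omega$ tends to zero in probability, uniformly over algorithms.

Cover $\Omega\times[0,H]^n$ by $J$ balls of $\ell_1$-radius $\varepsilon/2$, centered in that set. For large $T$, some center $(\omega,x)$ has $\Pr_M(E)\ge1/(2J)$, where
$$E=\{\|N/T-\omega\|_1\le\varepsilon,\ \|\mathbb E_{\hat p_T}d-x\|_1\le\varepsilon\}.$$

Take the corresponding $M'$. Under $M$, the log-likelihood ratio is $\sum_iN_i\mathrm{KL}(\nu_i\|\nu_i')$ plus a bounded-increment martingale. For large $T$, this martingale exceeds $\varepsilon^3T$ with probability at most $1/(4J)$. By (9) and (10),
$$\Pr\nolimits_{M'}(\mathcal R_T>\varepsilon)\ge\Pr\nolimits_{M'}(E)\ge\frac1{4J}\exp\Big(-T\Big[\frac{(1+\zeta)^3\varepsilon^2}{2\mathcal V}+O(\varepsilon^3)\Big]\Big).$$
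Let $T\to\infty$, then $\varepsilon\to0$, then $\zeta\to0$. ∎

### B.5 Proof of Proposition 4.4

The objective in (4) is convex in $\omega$ and concave in $p$, and $p$ ranges over a compact simplex. Sion's minimax theorem exchanges the two optimizations.

Fix $p$ and put $b_i=\sigma_i\sqrt{\operatorname{Var}_p(d_i^\pi)}$. The constraints on $\omega$ are affine and admit a positive solution, so strong duality gives
$$\inf_\omega\sum_i\frac{b_i^2}{\omega_i}=\sup_{\mu,h}\Big\{2\sum_ib_i\sqrt{\mu+P_ih-h(s)}-\mu\Big\},$$
with all radicands nonnegative. Averaging the radicands against $\omega^0$ shows that $\mu\ge0$, and that they all vanish if $\mu=0$. Replace $h$ by $\mu h$ and optimize over $\mu$. ∎

## C Proofs for Section 4.5

### C.1 Proof of Proposition 4.5

**Upper bound.** Let $U=V^*-\min_sV^*(s)$ and $b=\min\{D,H\}\ge1$. Traveling from $s$ to $s'$ shows that $V^*(s)\ge V^*(s')-D$. Hence $0\le U\le b$.

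If $\Delta_i\le1/2$, the mean of $r+\gamma U(s')$ is nonnegative and at least $U(s)-1/2$. Its square is therefore at least $U(s)^2-b$. The second moment is at most $\gamma P_iU^2+1+2b$, so
$$\sigma_i^2\le\gamma P_iU^2-U(s)^2+4b.$$
Telescoping gives $\sum_id_i^\pi\sigma_i^2\le4Hb$ for all $\pi\in\Pi_\kappa$.

Let $m_i=\max_\pi d_i^\pi$. Run a maximizing policy for a geometric time of mean $H$, then return to $s_0$. This cycle gives a flow whose $i$th coordinate is at least $m_i/(H+D)$. Averaging over $i$ gives $\omega_i\ge m_i/(n(H+D))$. An arbitrarily small admixture of $\omega^0$ makes this flow positive. Since $\operatorname{Var}_p(d_i^\pi)\le m_i\mathbb E_pd_i^\pi$,
$$\mathcal V_\kappa\le4n(H+D)Hb\le8nDH^2.$$

**Lower bound.** Take a deterministic $A$-ary tree with $m$ levels of states and zero rewards. Each of its $k=A^m\ge n/4$ last-level components leads to one of two extra states with equal probability. These states pay rewards one and zero, respectively. Under every action they return to the root with probability $1/J$ and otherwise stay, where $J=D/4$.

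The diameter is at most $3m+2J\le D$, and all policies are optimal. The two extra states differ in value by
$$J'=\frac1{1-\gamma+\gamma/J}\ge\frac{\min\{H,J\}}2\ge m.$$
Thus last-level components have $\sigma_i=\gamma J'/2$.

A cycle has expected discounted duration at most $m+J'\le2J'$. A policy heading to component $i$ therefore has $d_i\ge\gamma^{m-1}H/(2J')$. Since $\gamma^m\ge1/2$, we get $d_i\sigma_i\ge H/8$.

Every flow gives total mass at most $1/J$ to the last-level components. Take $p$ uniform on $k$ policies, one heading to each of them. The Cauchy–Schwarz inequality gives
$$\mathcal V_0\ge\frac{H^2}{64}\cdot\frac{k-1}{k^2}\cdot k^2J\ge\frac{nDH^2}{2048}.\qquad∎$$

### C.2 Proof of Theorem 4.6

Let $m=S-1$, with states $0,\dots,m$, initial state $0$ and $H=2m$. Action L returns to $0$. Action R advances one state, or stays in place at $m$. All rewards equal $1/2$ except at $(m,\mathrm R)$. There the reward is Bernoulli$(3/4)$ in the MDP $M^+$, and zero in an auxiliary MDP $M^-$.

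**Step 1 (The run in $M^-$).** This run is deterministic. Every component is visited infinitely often and the Q-values converge to $Q^*$ (Luong et al., 2026, Lemma 4.10 and Theorem 4.11). Here $Q^*=H/2$ everywhere, except that $Q^*(m,\mathrm R)=\gamma H/2$. The targets converge, so their empirical variances eventually fall below the floor.

At each state, the limiting weight of R is at most that of L. The selection rule therefore implies $N_T(j,\mathrm R)\le(1+o(1))N_T(j,\mathrm L)$ for all $j$.

For $1\le j<m$, state $j$ is entered only through $(j-1,\mathrm R)$. Also $N_T(m,\mathrm L)\le N_T(m-1,\mathrm R)$. Hence
$$N_T(m,\mathrm R)\le(2^{-m}+o(1))T.$$
For all large $T$, the recommended policy chooses L at $m$.

**Step 2 (The run in $M^+$).** Any policy choosing L at $m$ has value $H/2$ in $M^+$. Always choosing R has value $H/2+\gamma^mH/4\ge H/2+H/8$.

With probability $4^{-N_T(m,\mathrm R)}$, the first $N_T(m,\mathrm R)$ Bernoulli rewards are zero. The run then coincides with the one in $M^-$ and has regret at least $H/8$. The exponent is therefore at most $2^{-m}\log4<2^{2-S}$. ∎
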